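# A Short Proof of the DeltaFormer Exchange Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

DeltaFormer is an attention mechanism that applies the delta rule with a nonlinear similarity function. Xu et al. proved that it tracks any sequence of exchanges among $n$ stored values, provided the keys are nearly orthogonal and the similarity function rounds inner products to nearby integers. Their proof uses a lemma with ten subcases, followed by an induction over three kinds of query. We prove the same theorem, with the same assumptions and constants, from one estimate and one matrix identity. The estimate shows that every similarity the mechanism computes equals the inner product it would see with one-hot keys. With one-hot keys, an exchange multiplies the state by a transposition matrix. We also derive the accompanying bounds for the rounding similarity: key dimension $O(\log n)$ and, if the cache is periodically rewritten, $O(n\log n)$ bits of storage.

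## 1 Introduction

Following $n$ objects through a sequence of exchanges is a basic test of state tracking. Already for $n=5$ the problem is $NC^1$-complete [4], while log-precision Transformers of constant depth are confined to $TC^0$ [3]. The main theorem of Xu et al. [1] shows that one DeltaFormer head with a rounding similarity solves it. Because the keys need only be nearly orthogonal, their dimension can be logarithmic in $n$.

For the linear delta rule with one-hot keys, the corresponding fact has a familiar explanation: the matrix $I-(e_a-e_b)(e_a-e_b)^\top$ exchanges two coordinates. That explanation does not apply directly to DeltaFormer, whose similarity is nonlinear and whose keys may be linearly dependent. The proof in [1] instead checks an additivity property of the similarity case by case, and then follows each kind of query through an induction.

We show that the linear explanation does apply, once the state is written in $n$ coordinates rather than in the coordinates of the keys. This note makes two contributions:

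- We prove that, under the two assumptions of [1], the similarities used in the construction are exactly the inner products of the corresponding one-hot keys and their differences (Lemma 1). The proof has no case analysis.
- We deduce the exchange theorem in a few lines (Theorem 1), and recover the dimension and space bounds of [1] for the rounding similarity (Corollary 1).

The whole proof of Theorem 1 is in Appendix A. It uses no outside result beyond the Cauchy–Schwarz inequality.

## 2 Related Work

**DeltaFormer** The construction, the theorem and the idea of rewriting the cache are due to Xu et al. [1, Section 3.3 and Appendices B–C]. The theorem also appears in Zhong et al. [2, Appendix E]. We know of no proof by other authors.

**Delta Rule** Writing a delta-rule state as a sum of outer products of corrected values and keys is standard for DeltaNet [5, 6]. Appendix A of [1] does this for kernels that come with a feature map. We use the same bookkeeping.

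**Exchanges as Reflections** That a transposition is a Householder reflection is classical. Grazzi et al. [7] used it for state tracking in linear RNNs, as did Peng et al. for RWKV-7 [8, Appendix D, Lemmas 1–2] and Yang et al. for PaTH attention [9, Theorem 2.1]. These are the closest arguments to ours, and the last step of our proof is theirs. They spend one coordinate per object and have no rounding. Our addition is Lemma 1, which transfers that step exactly to nearly orthogonal keys.

## 3 Method

### 3.1 The Attention Mechanism

Given keys $k_t\in\mathbb R^d$, queries $q_t\in\mathbb R^d$, values $v_t\in\mathbb R^p$ and a function $f:\mathbb R\to\mathbb R$, the mechanism computes

$$
u_t=v_t-\sum_{i<t}f(k_i^\top k_t)\,u_i,\qquad o_t=\sum_{i\le t}f(k_i^\top q_t)\,u_i. \tag{1}
$$

The pairs $(k_i,u_i)$ form its cache.

### 3.2 Tracking Exchanges

**Assumption 1** *The keys $k_1,\dots,k_n\in\mathbb R^d$ are unit vectors, and $|k_a^\top k_b|\le\epsilon<\frac18$ whenever $a\ne b$.*

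**Assumption 2** *If $m\in\{-1,0,1,2\}$ and $|x-m|\le4\epsilon$, then $f(x)=m$.*

**Theorem 1 (Xu et al. [1])** *Suppose Assumptions 1 and 2 hold. Let steps $1,\dots,n$ present the keys $k_1,\dots,k_n$ with arbitrary values $v_1,\dots,v_n$. At each later step $t$, choose indices $1\le b_t<a_t\le n$ and present*

$$
k_t=k_{a_t}-k_{b_t},\qquad v_t=0.
$$

*Then $u_t=v_t$ for $t\le n$. Moreover, for every $t\ge n$ and $1\le j\le n$, the query $q_t=k_j$ returns the $j$-th entry of the list obtained from $(v_1,\dots,v_n)$ by exchanging entries $a_s$ and $b_s$ for $s=n+1,\dots,t$, in that order.*

Thus each step $t>n$ exchanges the values currently stored under $k_{a_t}$ and $k_{b_t}$, and leaves the other values unchanged. The proof is in Appendix A.

### 3.3 Reading the Assumptions

These are the assumptions of [1]. The bound $\epsilon<\frac18$ makes the four intervals in Assumption 2 disjoint, so that a suitable $f$ exists. Rounding to the nearest integer is one choice. The neighborhoods written $U(m,4\epsilon)$ in [1] are taken to be closed, as the proof there also requires, since an inner product can lie exactly $4\epsilon$ from its target.

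**Dimension and Space** The assumptions can be met in logarithmic dimension, which gives the quantitative form of the theorem in [1, Section 3.3.1 and Appendix C]. Appendix B proves it.

**Corollary 1** *Let $n\ge2$ and $d=\lceil324\ln n\rceil$, and let $f$ round to the nearest integer. There are keys $k_1,\dots,k_n\in\mathbb R^d$ with the following property. After initialization with the scalar values $v_j=j$ and any exchanges $\tau_1,\dots,\tau_T$, presented as in Theorem 1, the query $k_j$ returns $\tau_1\circ\cdots\circ\tau_T(j)$. Here exchanges are composed as permutations of $\{1,\dots,n\}$.*

*The cache takes $O((n+T)\log n)$ bits. If it is read out and rewritten after every $n$ exchanges, it takes $O(n\log n)$ bits and the answers are the same.*

## 4 Discussion

**Comparison of the proofs.** The lemma in [1] says that $f$ is additive on certain differences of inner products. It is proved by listing the ways in which up to four indices can coincide. Our Lemma 1 gives the value of every similarity in a single formula, and the inner product of one-hot vectors accounts for all those coincidences at once. The separate base case and inductive step for three kinds of query then become one matrix identity.

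**Why a lemma is needed.** The feature-map derivation in [1, Appendix A] does not cover rounding, because rounding an inner product does not give a positive semidefinite kernel. For example, three unit vectors can have pairwise inner products $0.6$, $0.6$ and $0$, and their rounded Gram matrix has determinant $-1$. Lemma 1 supplies a feature map on just the keys that the construction uses. The resulting state has $n$ columns, but it appears only in the proof and the model never stores it.

## 5 Limitations

As in [1], the theorem concerns recurrence (1) with prescribed keys and an exact rounding property. It says nothing about softmax similarities or about what training will find. The rewriting in Corollary 1 is an additional operation outside the recurrence. We have not optimized the constant $324$.

## 6 Conclusion

Under Assumptions 1 and 2, DeltaFormer on an exchange sequence computes exactly what the linear delta rule computes with one-hot keys. The exchange theorem follows because each update of that linear rule is a transposition.

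## A Proof of Theorem 1

Let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$. Put $z_t=e_t$ for $t\le n$, and $z_t=e_{a_t}-e_{b_t}$ for $t>n$.

**Lemma 1** *In the setting of Theorem 1, $f(k_s^\top k_t)=z_s^\top z_t$ for all steps $s,t$.*

### A.1 Proof of Lemma 1

The product $k_s^\top k_t$ expands into at most four terms $\pm k_a^\top k_b$ with $a,b\le n$. By Assumption 1, each is within $\epsilon$ of the matching term $\pm e_a^\top e_b$ of $z_s^\top z_t$. Hence

$$
|k_s^\top k_t-z_s^\top z_t|\le4\epsilon.
$$

By Cauchy–Schwarz, the integer $z_s^\top z_t$ lies in $[-2,2]$, and it equals $-2$ only if $z_s=-z_t$. That cannot happen, because the last nonzero coordinate of every $z_t$ is $+1$. So Assumption 2 applies with $m=z_s^\top z_t$. ∎

### A.2 From the Lemma to the Theorem

Put $S_t=\sum_{i\le t}u_iz_i^\top$. By Lemma 1, recurrence (1) says that

$$
u_t=v_t-S_{t-1}z_t,\qquad\text{and the query } q_t=k_j \text{ returns } S_te_j.
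$$

The vectors $z_1,\dots,z_n$ are the standard basis, so $u_t=v_t$ for $t\le n$, and $S_n$ has columns $v_1,\dots,v_n$. For $t>n$ we have $v_t=0$, so

$$
S_t=S_{t-1}+u_tz_t^\top=S_{t-1}\,(I-z_tz_t^\top).
$$

The matrix $I-z_tz_t^\top$ sends $e_{a_t}$ to $e_{a_t}-z_t=e_{b_t}$, sends $e_{b_t}$ to $e_{b_t}+z_t=e_{a_t}$, and fixes the other basis vectors. Thus $S_t$ is $S_{t-1}$ with columns $a_t$ and $b_t$ exchanged. ∎

## B Proof of Corollary 1

**Keys.** We use the standard random construction. Hoeffding's inequality [10] states that the mean of $d$ independent uniform signs exceeds $\epsilon$ in absolute value with probability at most $2e^{-d\epsilon^2/2}$. Draw $k_1,\dots,k_n$ independently and uniformly from $\{\pm1/\sqrt d\}^d$, and take $\epsilon=\frac19$. Each $k_a^\top k_b$ with $a\ne b$ is such a mean. So Assumption 1 fails with probability at most

$$
n(n-1)\,e^{-d/162}\le\frac{n(n-1)}{n^2}<1.
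$$

Fix keys for which it holds. Rounding satisfies Assumption 2 because $4\epsilon<\frac12$.

**Output.** An exchange $\tau$ turns a list $L$ into the list $j\mapsto L[\tau(j)]$. Starting from $L[j]=j$, Theorem 1 therefore gives the output $\tau_1\circ\cdots\circ\tau_T(j)$. If the query is presented as a separate token, give that token key $0$ and value $0$. Since $f(0)=0$, its $u$ is $0$ and it affects no output.

**Space.** Each $\sqrt d\,k_t$ has entries in $\{0,\pm1,\pm2\}$. By Appendix A.2, each $u_t$ is an initial value or a difference of two such values, so it is an integer of absolute value at most $n$. A cached pair thus takes $O(\log n)$ bits, and there are $n+T$ pairs.

**Rewriting.** After every $n$ exchanges, query $k_1,\dots,k_n$ to obtain the current values $\tilde v_1,\dots,\tilde v_n$, and replace the cache by the pairs $(k_j,\tilde v_j)$. By the first assertion of Theorem 1, this is exactly the cache produced by initializing with those values. The theorem then applies afresh, so later answers are unchanged. The cache never holds more than $2n$ pairs, which take $O(n\log n)$ bits. ∎
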